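# Unison: Parameter-Free Convex Optimization with the Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex $G$-Lipschitz function from $n$ exact subgradients when neither $G$ nor the distance $D$ to a solution is known. Given a guess $d_0\le D$, Prodigy attains the known-parameter rate up to a factor $\mathcal O(\sqrt{\log(D/d_0)})$. Other methods reduce this factor to a double-logarithmic one or, using function values, to a constant. We propose Unison, an anytime method for which the factor tends to one. Its error is at most $GD/\sqrt{n-\mathcal O(\sqrt n\log n)}$ for every $D\in[2^{-n}d_0,2^nd_0]$, and it needs no function values. A second version determines the oracle complexity of the problem. If $D$ is known up to a factor $\rho$, accuracy $\varepsilon GD$ takes $\Theta(\varepsilon^{-2}+\log\log\rho)$ queries, and the coefficient of $\varepsilon^{-2}$ can be made arbitrarily close to one. For exponentially bounded methods, the complexity is $(1+o(1))(\varepsilon^{-2}+\log_2\rho)$.

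## 1 Introduction

The step size of a subgradient method should be proportional to the distance from the starting point to a solution, which is rarely known. Parameter-free methods do without this distance, and their guarantees are weaker than those of a tuned method. This paper determines how much of that loss is necessary when subgradients are exact.

Consider the problem
$$\min_{x\in\mathbb R^p}f(x),$$
with a starting point $x_0$, a minimizer $x_*$, optimal value $f_*$, and $D=\|x_0-x_*\|$. Suppose $f$ is convex and $G$-Lipschitz. If $G$ and $D$ are known, the smallest error that $n$ oracle calls can guarantee in high dimension is
$$\frac{GD}{\sqrt{n+1}} \tag{1}$$
(Nemirovski and Yudin, 1983; Drori and Teboulle, 2016). Following Carmon and Hinder (2024), we call the worst-case ratio of a method's error to (1) its *price of adaptivity*.

For Prodigy, Mishchenko and Defazio (2023, Theorem 2) bound this price by $\mathcal O(\sqrt{1+\log(D/d_0)})$. The bisection method of Carmon and Hinder (2022) pays $\mathcal O(\sqrt{\log\log(nD/d_0)})$. More recently, Jiang, Tang and Zhang (2026) obtained the optimal order $\mathcal O(GD/\sqrt n)$ with a bundle-level method that uses function values. Two questions remain: whether even a constant factor must be lost, and how many queries a poor guess $d_0$ must cost. We answer both.

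### Contributions

- We present *Unison*, an anytime method that uses only subgradients and whose price of adaptivity is $1+\mathcal O(\log n/\sqrt n)$ over all $D\in[2^{-n}d_0,2^nd_0]$ (Theorem 1).
- We show that uncertainty by a factor $\rho$ in $D$ costs an *additive* $\mathcal O(\log\log\rho)$ queries, and we prove a matching lower bound for all deterministic methods. The price can be made to tend to one whenever $\log\log\rho=o(n)$, and this range cannot be enlarged to $\mathcal O(n)$ (Theorems 2 and 3).
- We find the complexity of exponentially bounded methods up to a factor $1+o(1)$. Mishchenko and Defazio asked whether their $\sqrt{\log(D/d_0)}$ lower bound for this class extends to larger $n$. It does not (Theorems 4 and 5).

## 2 Unison Approach

**Assumption 1.** The function $f$ is convex and $G$-Lipschitz and has a minimizer $x_*$. A query at $x_k$ returns some $g_k\in\partial f(x_k)$.

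If $g_k=0$, we stop and return $x_k$. Otherwise we keep the direction $u_k=g_k/\|g_k\|$. After $k$ queries, the *margin* of a point $y$ is
$$\Delta_k(y)=\min_{i<k}\langle u_i,x_i-y\rangle,\qquad \Delta_0\equiv+\infty .$$
Convexity gives $\min_{i<k}f(x_i)-f_*\le G\Delta_k(x_*)$. It therefore suffices to make the margin of every point small compared with its distance from $x_0$.

We index the candidate margins by $z\in(0,1)$:
$$\delta(z)=d_0\exp\Big(\frac1{1-z}-\frac1z\Big).$$
Let $y_k(z)$ be the projection of $x_0$ onto the polyhedron $\{y:\Delta_k(y)\ge\delta(z)\}$, and set
$$K_k(z)=\frac{\|y_k(z)-x_0\|^2}{\delta(z)^2},\qquad \xi_k(z)=\frac{\langle u_k,y_k(z)-x_k\rangle}{\delta(z)} .$$
If the polyhedron is empty, we put $K_k(z)=\infty$. We write $t_+=\max(t,0)$, and $\log$ is the natural logarithm.

**Lemma 1.** Each $K_k$ is quasi-convex and lower semicontinuous on $(0,1)$, and $0=K_0\le K_1\le\cdots$. Wherever $K_k(z)<\infty$,
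$$K_{k+1}(z)\ge K_k(z)+(1+\xi_k(z))_+^2 . \tag{2}$$

Querying $x_k=y_k(z)$ raises $K_k(z)$ by at least one, which is the usual progress of a level method. We want a single query to make this progress at all scales. For a finite measure $\mu$ on $\{z:K_k(z)<\infty\}$, define
$$\operatorname{mix}_k(\mu)=\frac{\int y_k(z)\,\delta(z)^{-1}\,d\mu(z)}{\int \delta(z)^{-1}\,d\mu(z)},\qquad \operatorname{mix}_k(0)=x_0 .$$
If $x_k=\operatorname{mix}_k(\mu)$, then whatever the oracle returns,
$$\int\xi_k\,d\mu=0 . \tag{3}$$
By (2), the scales then gain at least one unit on average. This suggests exponential weights that favor the scales that are behind.

The obstacle is that $\xi_k$ is unbounded. The oracle can give a huge gain to a scale of negligible weight and nothing to the others. Quasi-convexity resolves this, since a large value of $K_{k+1}$ at $z$ forces large values on one whole side of $z$. If both tails of the weight distribution are left out of the mixture, such an answer eliminates an entire tail.

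> **Algorithm 1: Unison (anytime version)**
>
> **Input:** $x_0$, $d_0>0$. For $k=0,1,2,\dots$:
> 1. Set $\eta_k=1/(8\sqrt{k+121})$ and $W_k(z)=\exp(-\eta_kK_k(z))$.
> 2. Choose $0<a_k<b_k<1$ with $\int_0^{a_k}W_k=\int_{b_k}^1W_k=2\eta_k\int_0^1W_k$.
> 3. Query $x_k=\operatorname{mix}_k(\mu_k)$, where $\mu_k$ has density $W_k$ on $[a_k,b_k]$ and vanishes elsewhere.

The first query is $x_0$, since $y_0\equiv x_0$. There are two ways to form an output after $n$ queries. If function values are available, let $\hat x_n$ be the best query. If they are not, fix $\rho\ge1$, let the probability vector $w$ minimize
$$\Big\|\sum_{i<n}w_iu_i\Big\|+\max_{R\in\{d_0/\rho,\ \rho d_0\}}\frac1R\sum_{i<n}w_i\langle u_i,x_i-x_0\rangle, \tag{4}$$
and let $\bar x_n$ be the average of the $x_i$ with weights proportional to $w_i/\|g_i\|$.

Our upper bounds involve the quantity
$$L=L(n,\rho)=\log\!\big(4n\,(2+\log(n\rho))^2\big).$$

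**Theorem 1.** Let Assumption 1 hold, and let $\rho\ge1$ and $D\in[d_0/\rho,\rho d_0]$. For every $n$ with $n-9L\sqrt n\ge1$, both outputs $x\in\{\hat x_n,\bar x_n\}$ of Algorithm 1 satisfy
$$f(x)-f_*\le\frac{GD}{\sqrt{n-9L\sqrt n}} .$$

The queries do not depend on $G$, $n$ or $\rho$, and $d_0$ may be too small or too large. For $\hat x_n$, one can take $\rho=\max(D/d_0,d_0/D)$ in the bound. For $\bar x_n$, the choice $\rho=2^n$ gives $L=\mathcal O(\log n)$, so the price of adaptivity is $1+\mathcal O(\log n/\sqrt n)$. This choice covers every case in which the guarantee for Prodigy improves on the trivial bound $GD$.

The next lemma, proved in the appendix, turns progress in $K_n$ into an error bound.

**Lemma 2.** Let $1\le N\le n-1$. Suppose that every closed subinterval of $(0,1)$ of length $e^{-L}$ contains a point with $K_n(z)\ge N+1$. Then
$$\Delta_n(y)\le R/\sqrt N\qquad\text{whenever }R\in[d_0/\rho,\rho d_0]\text{ and }\|y-x_0\|\le R . \tag{5}$$
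If $D\in[d_0/\rho,\rho d_0]$, then both $\hat x_n$ and $\bar x_n$ have error at most $GD/\sqrt N$.

Theorem 1 needs $n$ of order $L^2$, because Algorithm 1 uses one small learning rate everywhere. To reach the optimal threshold, where $n$ is of order $L$, we track the minimizer of $K_k$ by a binary search that can backtrack. The mixture is supported on finitely many points, called *guards*. Each guard has its own learning rate and keeps raising $K_k$ on a region that the search has left behind.

Extend $K_k$ to $[0,1]$ by limits. Let $m_k$ be its smallest minimizer and $F_k=K_k(m_k)$; these exist by Proposition 2 below. A *dyadic interval of depth $j$* is an interval $[i2^{-j},(i+1)2^{-j}]\subseteq[0,1]$ with integer $i$. Let $2^{\nu(e)}$ be the largest power of two dividing $e$.

> **Algorithm 2: Unison (tree version)**
>
> **Input:** $x_0$, $d_0>0$, an integer $M\ge100$. Epoch $1$ starts at time $t_1=0$ with the cell $J_1=[0,1]$.
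>
> **Guards.** At its start $t_e$, epoch $e$ creates a left, a middle and a right guard. Each such guard $\gamma$ has
> $$\ell_\gamma=M^42^{\nu(e)},\qquad \eta_\gamma=\frac1{4\sqrt{\ell_\gamma}},\qquad\text{initial weight }\pi_\gamma=1 .$$
> Its *term* consists of the epochs $e,\dots,e+M2^{\nu(e)}-1$. During epoch $e'$, the left and right guards sit at the smallest and largest points of $J_e\cup\dots\cup J_{e'}$. The middle guard stays at the midpoint of $J_e$. A guard at position $z_\gamma$ is *active* at time $k$ if $k$ lies in its term, $0<z_\gamma<1$, and $K_k(z_\gamma)<F_{t_e}+\ell_\gamma$.
>
> For $k=0,1,2,\dots$, with $e$ the current epoch:
> 1. Query $x_k=\operatorname{mix}_k(\mu_k)$, where $\mu_k$ puts mass $\pi_\gamma$ at $z_\gamma$ for each active guard.
> 2. If $m_{k+1}\notin J_e$, *ascend*: let $J_{e+1}$ be the smallest dyadic interval containing $J_e$ and $m_{k+1}$. Otherwise, if $k+1=t_e+M^3$, *descend*: let $J_{e+1}$ be a half of $J_e$ containing $m_{k+1}$. In both cases the epoch ends and $t_{e+1}=k+1$.
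> 3. Call step $k$ *regular* if it does not end the epoch and $\xi_k(z_\gamma)\le\sqrt{\ell_\gamma}$ for all active guards. If it is regular, update each active guard by
> $$\pi_\gamma\leftarrow\min\Big\{1,\ \pi_\gamma\exp\!\big(\eta_\gamma[1-(1+\xi_k(z_\gamma))_+^2]\big)\Big\}.$$

**Theorem 2.** Let Assumption 1 hold, and let $\rho\ge 1$ and $D\in[d_0/\rho,\rho d_0]$. Both outputs $x\in\{\hat x_n,\bar x_n\}$ of Algorithm 2 satisfy
$$f(x)-f_*\le\frac{GD}{\sqrt{(1-90/M)\,n-2M^3L}}$$
for every $n$ such that the expression under the root is at least one.

When $n/L$ is large, choosing $M=\lceil(n/L)^{1/4}\rceil$ gives the price $1+\mathcal O((L/n)^{1/4})$. This tends to one whenever $\log\log\rho=o(n)$.

## 3 Lower Complexity Bounds and Exponentially Bounded Algorithms

The lower bounds in this section apply to deterministic methods that receive both values and subgradients and that know $G$, $d_0$, $\rho$ and $n$.

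**Theorem 3.** Suppose $\log_2\rho\ge2^{n+1}(2n+7)$. For every method making $n$ queries, there is a convex $G$-Lipschitz function on $\mathbb R$ whose nearest minimizer is at distance $D\in[d_0,\rho d_0]$ and on which the output has error at least $GD/2$.

So once $\log_2\log_2\rho\ge n+\log_2(4n+14)$, no method improves on returning $x_0$ by more than a factor of two in the worst case.

Let $\mathcal N(\varepsilon,\rho)$ be the least number of queries with which a deterministic method guarantees error $\varepsilon GD$ in every dimension and for all $D\in[d_0/\rho,\rho d_0]$.

**Corollary 1.** For $0<\varepsilon\le1/3$ and $\rho\ge16$,
$$\mathcal N(\varepsilon,\rho)=\Theta(\varepsilon^{-2}+\log\log\rho).$$
Moreover, for each $\alpha>0$ there is a constant $C_\alpha$ such that
$$\varepsilon^{-2}-1\le\mathcal N(\varepsilon,\rho)\le(1+\alpha)\varepsilon^{-2}+C_\alpha\log\log\rho .$$

Algorithms 1 and 2 may query points very far from $x_0$. Mishchenko and Defazio (2023) introduced a class that excludes such jumps and contains D-Adaptation, DoG and Prodigy.

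**Definition 1.** A method is *exponentially bounded* with scale $d_0$ if its queries $q_0,q_1,\dots$ always satisfy $\|q_k-x_0\|\le2^kd_0$.

They proved a lower bound of order $GD\sqrt{\log(D/d_0)/n}$ for this class, using instances in which $n$ is of order $\log(D/d_0)$. They left the case of larger $n$ open. Clipping the queries of Algorithm 1 shows that the logarithm is in fact additive.

**Theorem 4.** For each budget $n$ there is a method, given only $x_0$, $d_0$ and $n$, with the following property. Under Assumption 1 with $D\ge d_0$, its queries satisfy $\|q_k-x_0\|\le\min\{2^kd_0,2nD\}$. Put
$$m=n-\lceil\log_2(nD/d_0)\rceil,\qquad N=m-9L(m,D/d_0)\sqrt m .$$
If $m\ge1$ and $N\ge1$, then
$$\min_{k<n}f(q_k)-f_*\le GD\Big(\frac1{\sqrt N}+\frac1n\Big).$$

**Theorem 5.** Let $D>0$ and let $0\le m<n$ be integers. For every exponentially bounded method making $n$ queries, there is a convex $G$-Lipschitz function on $\mathbb R^{2n+2}$, with a minimizer at distance $D$, on which the output has error at least
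$$G\Big(\frac{D}{\sqrt{n-m+1}}-2^md_0\Big).$$

**Corollary 2.** Among exponentially bounded methods, the least number of queries that guarantees error $\varepsilon GD$ in every dimension and for all $D\in[d_0,\rho d_0]$ is
$$(1+o(1))(\varepsilon^{-2}+\log_2\rho)$$
as $\varepsilon\to0$, uniformly in $\rho\ge1$.

## 4 Related Work

**Distance estimation.** D-Adaptation (Defazio and Mishchenko, 2023), DoG (Ivgi et al., 2023) and DADA (Moshtaghifar et al., 2025) use a running estimate of $D$ in the step size and lose a logarithmic factor in $D/d_0$. Prodigy reduces this loss to its square root. The same dependence follows from parameter-free online learning (McMahan and Orabona, 2014).

**Search.** Carmon and Hinder (2022) bisect on the logarithm of the step size, running the subgradient method afresh for each trial. The number of trials therefore multiplies the complexity. Carmon and Hinder (2024) show that with stochastic gradients the price of adaptivity must grow with $\rho$, so our results cannot extend to that setting. They also note the absence of general lower bounds for exact gradients, which Theorem 3 supplies for deterministic methods. Drori and Taylor (2020) attain (1) without knowing $D$ by using an exact line search at each step, but the cost of those searches is not counted in $n$.

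**Level methods.** The projection argument behind (2) is standard for level methods (Lemaréchal et al., 1995; Ben-Tal and Nemirovski, 2005). The closest result to ours is due to Jiang, Tang and Zhang (2026). Their anytime bundle-level method has the optimal order of complexity for general convex functions, and it also adapts optimally to smoothness and growth, which ours does not. Their *descent-slowness* is a function-value analogue of $\sqrt{K_k}$. They work with one trial level at a time and change it by constant factors. We do not claim the order $\mathcal O(GD/\sqrt n)$ as new. What we add is the sharp constant one, the optimal dependence on the initial guess, and the absence of function values in Theorems 1 and 2.

**Expert algorithms.** Sharing one gradient among many learners through a tilted average, as in (3), is an idea from MetaGrad (van Erven and Koolen, 2016). Proposition 1 rests on the Prod inequality of Cesa-Bianchi et al. (2007). The guards' terms follow the lifetime schedule of Hazan and Seshadhri (2009), and backtracking on a search tree comes from noisy binary search (Feige et al., 1994).

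## 5 Beyond Lipschitz Objectives

The margin bound (5) does not use Lipschitz continuity. For a finite convex function, let
$$\omega(t)=\max_{\|x-x_*\|\le t}f(x)-f_* .$$
It is known that $f(x_i)-f_*\le\omega(\langle u_i,x_i-x_*\rangle)$ (Nesterov, 2018, Section 3.2.2). Hence, for $n$ and $D$ as in Theorem 1, Algorithm 1 satisfies
$$f(\hat x_n)-f_*\le\omega\Big(\frac D{\sqrt{n-9L\sqrt n}}\Big).$$
For unconstrained problems, this removes the logarithmic factor from the corresponding guarantee for DADA.

## 6 Conclusion

With exact subgradients, not knowing the distance to a solution costs nothing in the leading term of the rate, not even a constant factor. The remaining cost is additive. It is of order $\log\log\rho$ in general and is asymptotically $\log_2\rho$ for exponentially bounded methods.

These are results about oracle complexity. Both algorithms store all subgradients and solve parametric quadratic programs, and we report no experiments. The lower-order constants are not optimized: Theorem 1 is informative only after tens of thousands of queries, and Theorem 2 much later. We do not know whether the same guarantees are possible at the per-step cost of Prodigy.

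## A Analysis of Unison

All statements about $K_k$ and $\Delta_k$ in this appendix hold for arbitrary, adaptively chosen vectors $u_k$ with $\|u_k\|\le1$. The proof of Theorem 4 uses this generality.

### A.1 Proof of Lemma 1

Put $\theta=1/\delta(z)$ and $v=\theta(y-x_0)$. Then
$$K_k(z)=\min\big\{\|v\|^2:\ \theta\langle u_i,x_i-x_0\rangle-\langle u_i,v\rangle\ge1\ \text{ for all }i<k\big\}.$$
The constraints are linear in $(\theta,v)$, so the minimum is convex in $\theta$. Since $\theta$ is monotone in $z$, the function $K_k$ is quasi-convex.

If $z_j\to z\in(0,1)$ and $K_k(z_j)\le c$, the minimizing vectors have a limit point. That point is feasible at $z$ and has squared norm at most $c$, which proves lower semicontinuity. Adding a constraint can only increase the minimum, so $K_{k+1}\ge K_k$.

For (2), let $\Delta_{k+1}(y)\ge\delta(z)$. Then $y$ belongs to the polyhedron that defines $y_k(z)$, so
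$$\|y-x_0\|^2\ge\|y_k(z)-x_0\|^2+\|y-y_k(z)\|^2 .$$
In addition,
$$\|y-y_k(z)\|\ge\langle u_k,y_k(z)-x_k\rangle+\langle u_k,x_k-y\rangle\ge\delta(z)(\xi_k(z)+1).$$
Combine the two inequalities and divide by $\delta(z)^2$. ∎

The integrals in Algorithm 1 are well defined. Indeed, $y_k$ is piecewise affine in $\delta$, and both $1/\delta$ and $W_k\|y_k-x_0\|/\delta=e^{-\eta_kK_k}\sqrt{K_k}$ are bounded on the part of $[a_k,b_k]$ where $K_k$ is finite.

### A.2 Useful propositions

**Proposition 1.** If $0<\eta\le1/4$ and $\xi\le1/(4\eta)$, then
$$\exp\big(\eta[1-(1+\xi)_+^2]\big)\le1-2\eta\xi .$$

*Proof.* For $\xi\le-1$, the left side is $e^\eta\le1+2\eta\le1-2\eta\xi$. For $\xi>-1$, put $\zeta=2\eta\xi\le1/2$. The inequality $\log(1-\zeta)\ge-\zeta-\zeta^2$ holds for all $\zeta\le1/2$. Since $\zeta^2\le\eta\xi^2$, it gives
$$\log(1-2\eta\xi)\ge-2\eta\xi-\eta\xi^2=\eta[1-(1+\xi)^2].\qquad∎$$

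**Proposition 2.**

(a) For each $z\in(0,1)$, we have $K_k\ge K_k(z)$ on all of $(0,z]$ or on all of $[z,1)$.

(b) The function $K_k$ extends by limits to $[0,1]$ and has a smallest minimizer $m_k$. It is nonincreasing on $[0,m_k]$ and nondecreasing on $[m_k,1]$. Also $0=F_0\le F_1\le\cdots$.

(c) If $z$ lies between $m_k$ and $m_{k+1}$, endpoints included, then $F_{k+1}\ge K_k(z)$.

*Proof.* Smaller values on both sides of $z$ would contradict quasi-convexity, which proves (a).

A quasi-convex function is monotone near each endpoint, so the limits exist in $[0,\infty]$. The extension remains quasi-convex, lower semicontinuous and nondecreasing in $k$. This gives (b).

Finally, (b) yields $F_{k+1}=K_{k+1}(m_{k+1})\ge K_k(m_{k+1})\ge K_k(z)$. ∎

### A.3 Proof of Lemma 2

Let $s(z)=\frac1{1-z}-\frac1z$. The smaller of $1/z$ and $1/(1-z)$ is at most $2$, and the larger is at most $2+|s|$. Hence $0<s'\le2(2+|s|)^2$.

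Consider the open interval
$$I=\{z:\ R/\sqrt{N+1}<\delta(z)<R/\sqrt N\}.$$
On $I$ we have $|s|\le\log(n\rho)$, and $s$ increases across $I$ by $\frac12\log(1+1/N)>1/(2n)$. So $I$ is longer than $e^{-L}$, and it contains a point $z$ with
$$K_n(z)\ge N+1>R^2/\delta(z)^2 .$$
By the definition of $K_n$, every $y$ with $\|y-x_0\|\le R$ has $\Delta_n(y)<\delta(z)<R/\sqrt N$. This proves (5). Taking $y=x_*$ and $R=D$ gives the bound for $\hat x_n$.

Expression (4) equals
$$\max_{\theta,v}\ \sum_{i<n}w_i\langle u_i,\theta(x_i-x_0)-v\rangle,$$
where $\theta\in[1/(\rho d_0),\rho/d_0]$ and $\|v\|\le1$. The sum is bilinear in $w$ and $(\theta,v)$, and both domains are compact and convex. By the minimax theorem and (5), the minimum of (4) is
$$\max_{\theta,v}\ \theta\,\Delta_n(x_0+v/\theta)\le1/\sqrt N .$$
Choosing $\theta=1/D$ and $v=(x_*-x_0)/D$ shows that the minimizing $w$ satisfies
$$\sum_{i<n}\frac{w_i}{\|g_i\|}\big(f(x_i)-f_*\big)\le\sum_{i<n}w_i\langle u_i,x_i-x_*\rangle\le\frac D{\sqrt N}.$$
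Since $\sum_iw_i/\|g_i\|\ge1/G$, Jensen's inequality gives the bound for $\bar x_n$. ∎

### A.4 Analysis of the anytime version

**Lemma 3.** Let $\tau_k=\sum_{i<k}(1-5\eta_i)$. For every $k$, Algorithm 1 satisfies
$$Z_k:=\int_0^1e^{\eta_k(\tau_k-K_k(z))}\,dz\le1 .$$

*Proof.* We have $Z_0=1$. Assume $Z_k\le1$ and write $\eta=\eta_k\le1/88$. It suffices to show
$$Z':=\int_0^1e^{\eta(\tau_k-K_{k+1}(z))}\,dz\le e^{-\eta(1-5\eta)} . \tag{6}$$
Indeed, (6) says that $\int e^{\eta(\tau_{k+1}-K_{k+1})}\le1$. Jensen's inequality for the power $\eta_{k+1}/\eta\le1$ then gives $Z_{k+1}\le1$.

If $Z_k=0$, then $Z'=0$. Otherwise there are two cases.

*Case 1: $\xi_k(z)\le1/(4\eta)$ at every $z\in[a_k,b_k]$ with $K_k(z)<\infty$.* At these points, (2) and Proposition 1 give
$$e^{-\eta K_{k+1}}\le e^{-\eta}\,W_k\,(1-2\eta\xi_k).$$
Integrate over $[a_k,b_k]$ using (3), and use $K_{k+1}\ge K_k$ on the two tails. This yields
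$$Z'\le Z_k\big(4\eta+(1-4\eta)e^{-\eta}\big)\le e^{-\eta}\big(1+4\eta(e^\eta-1)\big)\le e^{-\eta+5\eta^2},$$
where we used $e^\eta-1\le\frac54\eta$.

*Case 2: $\xi_k(z_0)>1/(4\eta)$ at some such point $z_0$.* Put $t=1/\eta\ge88$ and $H=(1+t/4)^2$. By (2) and Proposition 2(a), $K_{k+1}\ge H$ on one whole side of $z_0$. That side contains a tail, so it carries at least a fraction $2\eta$ of $Z_k$. Therefore
$$Z'\le1-2\eta+e^{-\eta(H-\tau_k)} .$$
Since $\tau_k\le k\le t^2/64$,
$$\eta(H-\tau_k)\ge\frac12+\frac{3t}{64}\ge\log t .$$
The last inequality holds at $t=88$, and for larger $t$ by comparing derivatives. Thus $Z'\le1-\eta\le e^{-\eta}$, which proves (6). ∎

*Proof of Theorem 1.* We have $\tau_n\ge n-\frac54\sqrt n$. Every interval of length $e^{-L}$ contains a point where the integrand of $Z_n$ is at most $e^L$. At that point,
$$K_n(z)\ge n-\tfrac54\sqrt n-8L\sqrt{n+121}.$$
Let $N=n-9L\sqrt n\ge1$. Since $L\ge\log16$, we have $n>81L^2>600$, and hence $L>11$. It follows that $8\sqrt{n+121}\le8.8\sqrt n$ and $\frac54\sqrt n+1\le0.2L\sqrt n$. So $K_n(z)\ge N+1$, and Lemma 2 applies. ∎

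### A.5 Analysis of the tree version

Time $k$ belongs to epoch $e$ if $t_e\le k<t_{e+1}$. In that case $m_k\in J_e$.

Fix $n$, and let $E$ be the epoch that contains time $n$. An epoch has at most $M^3$ steps, and it has exactly $M^3$ if it ends in a descent. There are no more ascents than descents, so
$$E\le1+2n/M^3 . \tag{7}$$

Let $T(s,t)$ be the number of regular steps $k$ with $s\le k<t$. For a guard $\gamma$, list the numbers $1-(1+\xi_k(z_\gamma))_+^2$ over the regular steps $k<n$ at which it is active. Its *lag* $\Lambda_\gamma\ge0$ is the largest sum of an initial segment of this list, the empty segment included. Let $\Lambda[a,b]$ be the total lag of the guards created in epochs $a,\dots,b$.

**Lemma 4.** $\Lambda[1,E]\le41M^2E$.

*Proof.* For one guard, let $S$ be the current partial sum and $S^*$ its running maximum. By induction, $\pi_\gamma=e^{\eta_\gamma(S-S^*)}$. Define $\Phi_\gamma=S^*+\pi_\gamma/\eta_\gamma$, which starts at $1/\eta_\gamma$.

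Consider a regular step at which the guard is active, and let $q$ be its new weight before the minimum with $1$ is taken. Then $\Phi_\gamma$ changes by
$$\frac{(\log q)_++\min(1,q)-\pi_\gamma}{\eta_\gamma}\le\frac{q-\pi_\gamma}{\eta_\gamma}\le-2\pi_\gamma\xi_k(z_\gamma).$$
The last inequality is Proposition 1, which applies because $\xi_k(z_\gamma)\le\sqrt{\ell_\gamma}=1/(4\eta_\gamma)$.

By (3), these upper bounds sum to zero over the active guards. So $\sum_\gamma\Phi_\gamma$ increases only when guards are created, and
$$\Lambda[1,E]\le\sum_\gamma\frac1{\eta_\gamma}=12M^2\sum_{e\le E}2^{\nu(e)/2}\le12M^2\sum_{i\ge0}\frac E{2^i}\,2^{i/2}\le41M^2E .\qquad∎$$

**Lemma 5.** We have $T(0,n)\ge n-4E$. Moreover, let $\gamma$ be created in epoch $e$, let $t\le n$ lie in its term, and suppose that its position $z_\gamma(t)$ at time $t$ lies in $(0,1)$. Then
$$K_t(z_\gamma(t))\ge F_{t_e}+T(t_e,t)-\Lambda_\gamma . \tag{8}$$

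*Proof.* A left guard satisfies $z_\gamma(k+1)\le z_\gamma(k)\le m_k$, and a right guard satisfies the reverse inequalities. A middle guard does not move. By Proposition 2(b), the value $K_k(z_\gamma(k))$ is therefore nondecreasing in $k$. It starts at no less than $F_{t_e}$.

At most $E-1$ steps before time $n$ end an epoch. In any other irregular step, some active guard has $\xi_k(z_\gamma)>\sqrt{\ell_\gamma}$ and does not move. By (2), its value rises by more than $\ell_\gamma$, so it is never active again. There are $3E$ guards, which proves the first claim.

For (8), note that the guard's earlier positions also lie in $(0,1)$. If it is inactive at some time in $[t_e,t]$, its value has reached $F_{t_e}+\ell_\gamma$. This suffices, because its term has at most $\ell_\gamma$ steps. Otherwise it is active throughout. It does not move during regular steps, so summing (2) over those steps gives (8). ∎

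**Lemma 6.** Let $a\le b\le E$, and suppose $J_i\subseteq J_a$ for $a\le i\le b$. Let $t\le n$ belong to epoch $b$, and let $z\in(0,1)$ lie outside the interior of $J_a$. Then
$$K_t(z)\ge F_{t_a}+T(t_a,t)-2M^2(b-a+1)-\Lambda[a,b].$$

*Proof.* Put $h=b-a+1$, and let $i\ge0$ be the smallest integer with $M2^i\ge h$. Then $2^i\le h$ and $2^i-1\le2h/M$.

Let $e$ be the multiple of $2^i$ in $[a,a+2^i-1]$. Then $e\le b$, the term of its guards includes epoch $b$, and
$$t_e-t_a\le M^3(2^i-1)\le2M^2h .$$

At time $t$, the left and right guards of epoch $e$ lie in $J_a$ and enclose $m_t$. If $z\le\min J_a$, the left guard $\gamma$ lies in $[z,m_t]$. It is also less than $1$, being the left endpoint of a cell. Proposition 2(b) gives $K_t(z)\ge K_t(z_\gamma(t))$. The claim now follows from (8), since $F_{t_e}\ge F_{t_a}$ and $T(t_e,t)\ge T(t_a,t)-2M^2h$. The case $z\ge\max J_a$ is symmetric. ∎

**Lemma 7.** If $z\in(0,1)$ is an integer multiple of $2^{-j}$, then
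$$K_n(z)\ge(1-90/M)\,n-M^3j-45M^2 .$$

*Proof.* Call an epoch $a\le E$ *lasting* if $J_i\subseteq J_a$ for all $a\le i\le E$. Epoch $1$ is lasting. We link each lasting epoch $a<E$ to a later lasting epoch $b$. Epoch $a$ must end in a descent, so $J_{a+1}$ is a half of $J_a$. There are two kinds of links.

*Descent link.* If $a+1$ is lasting, take $b=a+1$. The depth increases by one. Since $T(t_a,t_b)\le M^3$,
$$F_{t_b}\ge F_{t_a}+T(t_a,t_b)-M^3 . \tag{9}$$

*Return link.* Otherwise, let $b$ be the first epoch after $a+1$ with $J_b\not\subseteq J_{a+1}$. The dyadic interval $J_b$ contains $J_{b-1}\subseteq J_{a+1}$ and is contained in $J_a$. Hence $J_b=J_a$, so $b$ is lasting and the depth is unchanged. We claim that
$$F_{t_b}\ge F_{t_a}+T(t_a,t_b)-3M^2(b-a)-\Lambda[a,b-1]. \tag{10}$$

We have $m_{t_b-1}\in J_{a+1}$. Since an ascent chooses the smallest possible cell, $m_{t_b}\in J_a\setminus J_{a+1}$. So the midpoint $c$ of $J_a$ lies between these two minimizers, and Proposition 2(c) gives $F_{t_b}\ge K_{t_b-1}(c)$. Step $t_b-1$ is irregular, so $T(t_a,t_b-1)=T(t_a,t_b)$.

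- If $b-a\le M$, the middle guard of epoch $a$ is still in its term at time $t_b-1$. It sits at $c$, so (8) gives (10).
- If $b-a>M$, apply Lemma 6 to the epochs $a+1,\dots,b-1$, the time $t_b-1$ and the endpoint $c$ of $J_{a+1}$. This gives (10), because $T(t_a,t_{a+1})\le M^3\le M^2(b-a)$.

The links form a chain from epoch $1$ to epoch $E$. Let $a$ be the first epoch of the chain whose cell has depth $j$, or let $a=E$ if there is none. Write $d\le j$ for the depth of $J_a$. Summing (9) and (10) up to $a$ gives
$$F_{t_a}\ge T(0,t_a)-M^3d-3M^2(a-1)-\Lambda[1,a-1].$$

If $d=j$, then $z$ is not interior to $J_a$, and we apply Lemma 6 with $b=E$ and $t=n$. If $d<j$, then $a=E$, and we use $K_n(z)\ge F_{t_E}\ge F_{t_E}+T(t_E,n)-M^3$. In both cases,
$$K_n(z)\ge T(0,n)-M^3j-3M^2E-\Lambda[1,E]\ge n-M^3j-45M^2E,$$
where the second inequality follows from Lemmas 4 and 5. Substituting (7) completes the proof. ∎

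*Proof of Theorem 2.* A closed interval of length $e^{-L}$ contains a multiple of $2^{-j}$ for $j=\lceil L/\log2\rceil\le1.443L+1$. Since $M\ge100$ and $L\ge\log16>2.77$,
$$M^3j+45M^2+1\le M^3(1.443L+1.46)\le2M^3L .$$
By Lemma 7, the hypothesis of Lemma 2 holds with $N=(1-90/M)n-2M^3L$. ∎

## B Lower Complexity Theory

In the lower bounds we normalize to $x_0=0$ and $G=1$. We use one fact repeatedly: if $h\le f$ and $h(q)=f(q)$, then every subgradient of $h$ at $q$ is a subgradient of $f$ at $q$.

### B.1 Proof of Theorem 3

Let $m=n+1$. Write $q_1,\dots,q_n$ for the queries and $q_m$ for the output. Start from $f_0(y)=-y$ and $(a_0,b_0)=(d_0,\rho d_0)$. When $q_j$ is presented, put $c_j=\sqrt{a_{j-1}b_{j-1}}$.

- If $q_j\le c_j$, call $j$ *low*. Set $(a_j,b_j)=(c_j,b_{j-1})$ and $f_j=f_{j-1}$.
- If $q_j>c_j$, call $j$ *high*. Set $(a_j,b_j)=(a_{j-1},2^{-j-2}c_j)$ and $f_j=\max(f_{j-1},h_j)$, where $h_j(y)=2^{-j}(y-c_j/2)$.

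The oracle answers with the value and a subgradient of $f_j$ at $q_j$.

The numbers $\lambda_j=\log_2(b_j/a_j)$ satisfy $\lambda_j\ge\lambda_{j-1}/2-(m+2)$. Since $\lambda_0\ge2^m(2m+5)$, for every $j\le m$ we get
$$\lambda_j\ge2^{-j}\lambda_0-2(m+2)\ge1 .$$
So the intervals $[a_j,b_j]$ are nested, and $D:=2a_m\le b_m$ lies in $[d_0,\rho d_0]$.

Define $f=\max(f_m,-D)$, which is convex and $1$-Lipschitz. For high $j$ and $y\le b_m\le2^{-j-2}c_j$,
$$h_j(y)+y=(1+2^{-j})y-2^{-j-1}c_j<0 .$$
Hence $f(y)=-y$ for $y\le D$. It follows that $f_*=-D$ and that the minimizer nearest to $0$ is $D$.

If $i$ is low, then $q_i\le a_m=D/2$, so $f(q_i)=f_i(q_i)=-q_i\ge-D/2$.

If $i$ is high, then every high $j>i$ satisfies $h_j(q_i)\le2^{-i-1}q_i\le h_i(q_i)$. So $f(q_i)=f_i(q_i)>0$.

All answers are therefore valid for $f$, and $f(q_m)-f_*\ge D/2$. ∎

### B.2 Proof of Theorem 4

We run Algorithm 1 internally and maintain a radius $r$, initially $d_0$. Suppose that it proposes a point $x$.

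If $\|x-x_0\|\le r$, we query $q=x$ and pass the normalized subgradient $u'=u$ to Algorithm 1.

Otherwise we put $v=(x-x_0)/\|x-x_0\|$ and query $q=x_0+rv$. Let $u$ be the normalized subgradient at $q$, and let $\beta=\langle u,v\rangle$.

- If $\beta<-1/n$, we double $r$ and process the same proposal again.
- If $\beta\ge-1/n$, we pass $u'=u-\min(\beta,0)\,v$ to Algorithm 1 as the answer at $x$. Note that $\|u'\|\le1$.

When $r$ is doubled, we have $0\le\langle u,q-x_*\rangle\le\beta r+D$, so $r<nD$. Hence there are at most $\lceil\log_2(nD/d_0)\rceil$ doublings, and $r\le2nD$ throughout. Each query causes at most one doubling, so $\|q_k-x_0\|\le2^kd_0$.

We claim that every answer passed to Algorithm 1 satisfies
$$\langle u,q-x_*\rangle\le\langle u',x-x_*\rangle+D/n . \tag{11}$$
This is clear if $q=x$. If $\beta\ge0$, it follows from $u'=u$ and $\langle u,x-q\rangle\ge0$. If $-1/n\le\beta<0$, then $u'\perp v$, and
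$$\langle u',x-x_*\rangle=\langle u',q-x_*\rangle=\langle u,q-x_*\rangle+|\beta|\big(r-\langle v,x_*-x_0\rangle\big)\ge\langle u,q-x_*\rangle-D/n .$$

Within $n$ queries, Algorithm 1 receives at least $m$ answers. The proof of Theorem 1 establishes (5) for arbitrary vectors of norm at most one. With $\rho=D/d_0$, it shows that one of the first $m$ answers has $\langle u',x-x_*\rangle\le D/\sqrt N$. Combine this with (11) and $f(q)-f_*\le G\langle u,q-x_*\rangle$. ∎

### B.3 Proof of Theorem 5

We delay the classical resisting oracle. Put $r=2^md_0$ and $N=n-m+1$. We may assume $r<D/\sqrt N$, since otherwise there is nothing to prove. Let $q_n$ denote the output.

Fix a unit vector $e_1$, and answer the queries $q_0,\dots,q_m$ using the function $\langle e_1,\cdot\rangle$. When $q_k$ with $k>m$ is presented, choose a unit vector $e_{k-m+1}$ orthogonal to the earlier $e_i$ and to $q_0,\dots,q_k$. This is possible in dimension $2n+2$. Add the affine piece $\langle e_{k-m+1},\cdot\rangle-r$, and answer using the maximum of the pieces defined so far. Finally, set
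$$f(x)=\max\Big\{\langle e_1,x\rangle,\ \max_{2\le i\le N}\langle e_i,x\rangle-r,\ -\frac D{\sqrt N}\Big\}.$$

The value reported at $q_k$ is at least $-r$. For $k\le m$ this holds because $\|q_k\|\le r$, and for $k>m$ because of the newest piece. Every later piece equals $-r$ at $q_k$, so all answers are valid for $f$, and $f(q_n)\ge-r$.

The point $x_*=-\frac D{\sqrt N}\sum_ie_i$ has norm $D$ and attains $f_*=-D/\sqrt N$. This proves the theorem. ∎

With $m=0$, $r=0$ and $e_1\perp q_0$, the same construction gives the classical lower bound (1) for unrestricted deterministic methods.

### B.4 Proofs of the corollaries

*Proof of Corollary 1.* The lower bound (1) gives $\mathcal N\ge\varepsilon^{-2}-1\ge8$. Theorem 3 gives $2^{\mathcal N+1}(2\mathcal N+7)>\log_2\rho$, so $\mathcal N=\Omega(\log\log\rho)$.

For the upper bound, choose $M\ge100$ with $(1-91/M)^{-1}\le1+\alpha$. For $\rho\ge16$ we have $L=\mathcal O(\log n+\log\log\rho)$. Hence there is a constant $C_M$ such that
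$$2M^3L\le n/M+C_M\log\log\rho\qquad\text{for all }n .$$
Theorem 2 then gives error at most $\varepsilon GD$ as soon as $(1-91/M)n\ge\varepsilon^{-2}+C_M\log\log\rho$. ∎

*Proof of Corollary 2.* Put $Q=\varepsilon^{-2}+\log_2\rho$.

For the upper bound, fix $\alpha>0$ and apply Theorem 4 with $n=\lceil(1+\alpha)Q\rceil$. Uniformly over $D\in[d_0,\rho d_0]$, we have $m\ge\varepsilon^{-2}+\alpha Q-\mathcal O(\log Q)$ and $L(m,D/d_0)=\mathcal O(\log Q)$. For small $\varepsilon$, it follows that
$$N\ge\varepsilon^{-2}+\alpha Q-\mathcal O(\sqrt Q\log Q)\ge(1+\alpha/2)\varepsilon^{-2}.$$
Since $1/n\le\varepsilon^2$, the best query has error at most $\varepsilon GD$ once $\varepsilon$ is below a threshold that depends only on $\alpha$.

For the lower bound, suppose that $n$ queries suffice. If $\rho\le\varepsilon^{-2}$, then (1) already gives $n\ge\varepsilon^{-2}-1=(1-o(1))Q$. Otherwise apply Theorem 5 with $D=\rho d_0$ and $m=\min\{n-1,\lfloor\log_2(\varepsilon^2\rho)\rfloor\}$. It gives
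$$(n-m+1)^{-1/2}\le\varepsilon+\varepsilon^2 .$$
For small $\varepsilon$ this rules out $m=n-1$. Therefore
$$n\ge(\varepsilon+\varepsilon^2)^{-2}+\log_2(\varepsilon^2\rho)-2=(1-o(1))Q .\qquad∎$$
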